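# Beyond the Han–Kobayashi Region for the Interference Channel with Entangled Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-user discrete memoryless interference channel whose transmitters share entanglement of arbitrary finite dimension. We prove a single-letter inner bound that contains the entanglement-assisted Han–Kobayashi region of Hawellek, Mohan, Aghaee and Deppe. We also prove a matching converse for a class that we call switched-link channels. The new region is strictly larger for a channel with quaternary inputs and very strong interference, and its sum-rate advantage is unbounded on an explicit family. If inputs may also be held for several channel uses, the ratio of the sum rates comes arbitrarily close to two on suitable channels. No larger ratio is possible when both users can communicate.

## I. Introduction

Entanglement between two senders can raise the rates of a classical network. The known general coding theorems use it symbol by symbol: a codeword symbol selects a measurement, and the outcome is transmitted. The decoders treat the randomness of that outcome as noise.

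For the classical interference channel (IC), the Han–Kobayashi region [1] is optimal under strong interference [2], though not in general [3]. It is natural to ask whether its entangled version is also optimal under strong interference, and how much it can lose.

Quek and Shor [4] and Leditzky et al. [5] obtained entanglement gains from non-local games. Pereg, Deppe and Boche [6] gave an inner bound and a regularized capacity formula for the multiple-access channel (MAC). Hawellek, Mohan, Aghaee and Deppe [7] proved a Han–Kobayashi bound for the IC and noted that the classical strong-interference converses do not carry over. Later work treats wider classes of game channels [8], channels with state [9], and non-signaling assistance that includes the receiver [10]. To our knowledge, [7] gives the largest published single-letter region for the general IC with entangled transmitters.

We enlarge that region by letting the auxiliary variables be measurement *outcomes* rather than measurement settings. This determines the capacity region of switched-link channels, and shows that the region of [7] is suboptimal even under very strong interference. We also show that its worst-case loss is exactly a factor of two.

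The coding proof combines random binning in the form of [11], [12] with the idea behind measurement compression [13], whose distributed version appears in [14]. The converse uses post-measurement states of the kind familiar from parallel repetition [15].

Section II fixes the model and Section III recalls known bounds. Section IV states the results, and Section V gives the separating channels. Sections VI to VIII contain the remaining proofs, and Section IX concludes.

## II. Definitions

### A. Basic Definitions

Alphabets are finite, and Hilbert spaces have finite but unrestricted dimension. Logarithms are binary and $h$ is the binary entropy. Throughout, $k\in\{1,2\}$ and $j=3-k$.

Suppose a POVM $\{\Lambda(w)\}$ is applied to the part $E_k$ of a state $\varphi_{E_1E_2}$. Entropies involving $W$ and $E_j$ then refer to the state
$$\sum_w |w\rangle\langle w|\otimes \mathrm{Tr}_{E_k}\{\Lambda(w)\varphi\},$$
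in which $E_j$ has not been measured. We use three standard facts.

- **(F1)** $H(W|E_j)\ge\max\{0,\,H(W)-H(E_j)\}$.
- **(F2)** If $\Omega=\sum_w\Omega(w)$ with $\Omega(w)\ge0$, some POVM satisfies $\sqrt\Omega\,\Lambda(w)\sqrt\Omega=\Omega(w)$.
- **(F3)** (No signaling.) If independent variables $Q_1,Q_2$ select POVMs on $E_1,E_2$ with outcomes $X_1,X_2$, then $Q_k$ is independent of $(Q_j,X_j)$.

### B. Interference Channel with Entangled Transmitters

Let $P=P_{Y_1Y_2|X_1X_2}$ be a discrete memoryless IC.

**Definition 1.** A $(2^{nR_1},2^{nR_2},n)$ code consists of a state on $E_1E_2$, a POVM $\{\Lambda_k(x_k^n|m_k)\}$ on $E_k$ for each message $m_k\in[1:2^{nR_k}]$, and two decoders. Alice $k$ transmits her outcome $X_k^n$, and Bob $k$ estimates her message from $Y_k^n$.

The messages $M_1,M_2$ are independent and uniform. The capacity region $\mathcal C_{\rm ET}(P)$ is the closure of the rate pairs attainable with vanishing average error probability.

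The channel has *strong interference* if $I(X_k;Y_k|X_j)\le I(X_k;Y_j|X_j)$ for both $k$ and all independent inputs. It has *very strong interference* if this holds with $I(X_k;Y_j)$ on the right.

## III. Known Bounds on the Capacity Region

### A. Han–Kobayashi Inner Bound

Given numbers $\mathsf a_k,\mathsf b_k,\mathsf c_k,\mathsf d_k$, consider the nonnegative rate pairs with
$$
\begin{aligned}
R_1&<\mathsf b_1,\qquad R_2<\mathsf b_2,\\
R_1+R_2&<\min\{\mathsf a_1+\mathsf d_2,\ \mathsf c_1+\mathsf c_2,\ \mathsf d_1+\mathsf a_2\},\\
2R_1+R_2&<\mathsf a_1+\mathsf d_1+\mathsf c_2,\\
R_1+2R_2&<\mathsf c_1+\mathsf a_2+\mathsf d_2 .
\end{aligned}\tag{1}
$$
Let $Q_1=(U_1,V_1)$ and $Q_2=(U_2,V_2)$ be independent given $V_0$. Alice $k$ obtains $X_k$ from a shared state by a POVM selected by $(V_0,Q_k)$. Put
$$
\begin{aligned}
\mathsf a_k&=I(V_k;Y_k|V_0U_1U_2),&\mathsf b_k&=I(U_kV_k;Y_k|V_0U_j),\\
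\mathsf c_k&=I(V_kU_j;Y_k|V_0U_k),&\mathsf d_k&=I(U_kV_kU_j;Y_k|V_0).
\end{aligned}\tag{2}
$$
Let $\mathcal R_{\text{ET-HK}}(P)$ be the closure of the union of the sets (1) over all these choices.

**Lemma 1** ([7, Theorem 3])**.** $\mathcal R_{\text{ET-HK}}(P)\subseteq\mathcal C_{\rm ET}(P)$.

### B. Outer Bound

Let $C_k=\max_{x_j}\max_{p_{X_k}}I(X_k;Y_k|X_j=x_j)$. The following observation is elementary; see [9] for its MAC counterpart.

**Lemma 2.** $\mathcal C_{\rm ET}(P)\subseteq[0,C_1]\times[0,C_2]$. If $C_1,C_2>0$, then $\mathcal C_{\rm ET}(P)\subseteq2\,\mathcal R_{\text{ET-HK}}(P)$.

*Proof.* By (F3), $I(M_k;Y_k^n)\le I(M_k;Y_k^n|X_j^n)\le nC_k$. Fano's inequality gives the first claim. Equal time division through $V_0$, with constant $U_k$ and $V_k=X_k$, makes all four quantities in (2) equal to $C_k/2$. ∎

## IV. Main Results

### A. Inner Bound

Choose a distribution $p_{V_0}$. For each $v_0$, choose a pure state $\varphi^{v_0}_{E_1E_2}$ and POVMs $\{\Lambda_k(u_k,v_k,x_k|v_0)\}$ on $E_k$. The classical variables have the law
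$$
p(v_0)\,\mathrm{Tr}\big\{\big(\Lambda_1(u_1,v_1,x_1|v_0)\otimes\Lambda_2(u_2,v_2,x_2|v_0)\big)\varphi^{v_0}\big\}\,P(y_1,y_2|x_1,x_2).
$$
The auxiliary variables of the two users may now be dependent given $V_0$. Define
$$\alpha_k=H(U_k|E_jV_0),\qquad\beta_k=H(V_k|U_kE_jV_0),$$
and
$$
\begin{aligned}
\mathsf a_k&=\beta_k-H(V_k|U_kU_jY_kV_0),\\
\mathsf d_k&=\alpha_k+\beta_k+\alpha_j-H(U_kV_kU_j|Y_kV_0),\\
\mathsf b_k&=\min\{\mathsf d_k,\ \alpha_k+\beta_k-H(U_kV_k|U_jY_kV_0)\},\\
\mathsf c_k&=\min\{\mathsf d_k,\ \beta_k+\alpha_j-H(V_kU_j|U_kY_kV_0)\}.
\end{aligned}\tag{3}
$$
The *binning region* $\mathcal R_{\rm B}(P)$ is the closure of the union of the sets (1) with the values (3). It is a single-letter region.

Let $P^{[\tau]}$ be the channel that feeds the same pair $(x_1,x_2)$ into $\tau$ uses of $P$ and delivers $Y_k^\tau$ to Bob $k$. The region with *held inputs* is
$$\mathcal R_{\rm B}^*(P)=\mathrm{cl}\bigcup_{\tau\ge1}\tfrac1\tau\,\mathcal R_{\rm B}(P^{[\tau]}).$$

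**Theorem 3.** Every discrete memoryless IC satisfies
$$\mathcal R_{\text{ET-HK}}(P)\subseteq\mathcal R_{\rm B}(P)\subseteq\mathcal R^*_{\rm B}(P)\subseteq\mathcal C_{\rm ET}(P).$$

The proof is in Section VI. Theorem 6 shows that the first inclusion can be strict, with an unbounded gap.

*Remark 1.* For constant $U_1,U_2$, the four numbers in (3) coincide, and (1) becomes
$$R_k<H(V_k|E_jV_0)-H(V_k|Y_kV_0),\qquad k=1,2.\tag{4}$$
The right side equals $I(V_k;Y_k|V_0)-I(V_k;E_j|V_0)$. This has the Gelfand–Pinsker form [2], with the other sender's quantum system in place of the channel state.

### B. Capacity Region of Switched-Link Channels

In the following class, each input has a control part $A_k$ and a data part $B_k$. The two control parts jointly determine the quality of the data links.

**Definition 2.** An IC is a *switched-link channel* if $X_k=(A_k,B_k)$ with $|\mathcal A_k|\ge2$, and $Y_k=(A_k,S_k,T_k,Z_k)$, where:

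- $S_k$ is a function of $(A_1,A_2)$;
- given the inputs, $T_k\sim p_k(\cdot|A_k,X_j)$ and $Z_k\sim W_k(\cdot|B_k,S_k)$ are independent;
- for every $s$, the uniform input attains the capacity $\kappa_k(s)$ of $W_k(\cdot|\cdot,s)$.

The variable $T_k$ describes what Bob $k$ overhears. It may be constant, or it may be all of $X_j$.

**Theorem 4.** For a switched-link channel, $\mathcal C_{\rm ET}(P)=\mathcal R_{\rm B}(P)$. This region is the closure of the set of nonnegative pairs with
$$R_k\le H(A_k|E_j)+\mathbb E\,\kappa_k(S_k),\qquad k=1,2,\tag{5}$$
for some pure state on $E_1E_2$ and some POVMs $\{\Lambda_k(a_k)\}$ on $E_k$.

The proof is in Section VII.

### C. The Largest Possible Improvement

**Theorem 5.** For every sufficiently large integer $L$, there is an IC $P$ with $Y_1=Y_2$ such that:

1. $[0,L-1]^2\subseteq\mathcal R_{\rm B}^*(P)\subseteq\mathcal C_{\rm ET}(P)\subseteq[0,L+1]^2$;
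2. for every $n\le L$, all pairs in $\frac1n\mathcal R_{\text{ET-HK}}(P^{\otimes n})$ satisfy
$$R_1+R_2\le L+4\log L+29.$$

The proof is in Section VIII. A channel with $Y_1=Y_2$ has strong interference. Hence the constant 2 in Lemma 2 cannot be lowered, even under strong interference, and even if the Han–Kobayashi region is applied to any fixed number of letters.

*Remark 2.* The proof of part 2 bounds $I(Q_1Q_2;Y^n|V_0)$, which is also the sum-rate constraint in the MAC inner bound of [6]. That bound can therefore also miss almost half of the sum capacity.

## V. Channel Examples

### A. Inner-Product Channels

For $\ell\ge0$, define a switched-link channel $P_\ell$ as follows. Let $A_k=(e_k,z_k)\in\mathbb F_2\times\mathbb F_2^\ell$, and let $B_k$ consist of $\max\{\ell,1\}$ bits. Put
$$S_1=S_2=S=e_1+e_2+\langle z_1,z_2\rangle\in\mathbb F_2.$$
Then $Z_k=B_k$ if $S=0$, and $Z_k$ is an erasure otherwise.

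For $\ell\ge1$, the variables $T_k$ are constant. For $\ell=0$, we take $T_k=X_j$. Thus $P_0$ has quaternary inputs and very strong interference.

**Theorem 6.** The largest sum rates in the two single-letter regions satisfy the following bounds.

| Channel | $\mathcal R_{\text{ET-HK}}$ | $\mathcal R_{\rm B}=\mathcal C_{\rm ET}$ |
|---|---|---|
| $P_0$ | $\le3$ | $>3.05$ |
| $P_\ell$, $\ell\ge1$ | $\le3\ell+6\log(\ell+1)+10$ | $\ge(2+\sqrt2)\,\ell$ |

*Proof. Lower bounds.* Give $E_k$ an orthonormal basis consisting of $|\emptyset\rangle$ and $|z\rangle$, $z\in\mathbb F_2^\ell$. Use the state
$$\sqrt{1-\delta}\,|\emptyset,\emptyset\rangle+\sqrt\delta\,2^{-\ell}\sum_{z_1,z_2}(-1)^{\langle z_1,z_2\rangle}|z_1,z_2\rangle .$$
Both senders use the rank-one POVM given by the vectors $(2^{-\ell/2}|\emptyset\rangle+(-1)^e|z\rangle)/\sqrt2$. A pair $(a_1,a_2)$ then has probability
$$2^{-2\ell-2}\big(1+2(-1)^S\sqrt{\delta(1-\delta)}\big).$$
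Each $A_k$ is uniform. The normalized Hadamard matrix is unitary, so $H(E_j)=h(\delta)+\delta\ell$. By (F1) and (5), both users attain
$$\ell+1-h(\delta)-\delta\ell+\max\{\ell,1\}\Big(\tfrac12+\sqrt{\delta(1-\delta)}\Big).$$
For $\ell=0$ and $\delta=2^{-8}$, this exceeds $1.525$. For $\ell\ge1$ and $\delta=\sin^2(\pi/8)$, it is at least $(1+1/\sqrt2)\ell$.

For the upper bounds we estimate $\mathsf b_1+\mathsf b_2$ in (2). We may fix $V_0$ and purify the state to $|\psi\rangle$. Let $\Lambda_k(a|q)$ be the POVM for $A_k$ when $Q_k=q$.

*Upper bound for $P_0$.* By (F3),
$$\mathsf b_k\le I(Q_k;Y_k|Q_jX_j)\le I(Q_k;A_k|Q_jX_j)+\Pr(S=0).$$
Put $O_{k,q}=\Lambda_k(0|q)-\Lambda_k(1|q)$ and $O_k=\mathbb E\,O_{k,Q_k}$. Condition on a value of $(Q_j,X_j)$. This leaves $E_k$ in a state $\sigma$ that does not depend on $Q_k$. Write $\mu_q=\mathrm{Tr}\{\sigma O_{k,q}\}$ and $\mu=\mathbb E\mu_{Q_k}$.

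The variance is convex in the observable, and $O_{k,q}^2\le\mathbb 1$. Hence
$$\mathrm{Tr}\{\sigma O_k^2\}\le\mu^2+\mathbb E(1-\mu_{Q_k}^2).$$
Since $1-x^2\le h(\frac{1+x}2)\le1-\frac{x^2}2$, the conditioned mutual information between $Q_k$ and $A_k$ is at most
$$1-\tfrac12\mu^2-\mathbb E(1-\mu^2_{Q_k})\le1-\tfrac12\mathrm{Tr}\{\sigma O_k^2\}.$$
Now average over the conditioning and use $2\Pr(S=0)=1+\langle\psi|O_1\otimes O_2|\psi\rangle$. This gives
$$\mathsf b_1+\mathsf b_2\le3-\tfrac12\|(O_1\otimes\mathbb 1-\mathbb 1\otimes O_2)\psi\|^2\le3.$$

*Upper bound for $\ell\ge1$.* We use an operator version of the spectral argument for inner products [16]. By (F3),
$$\mathsf b_k\le I(Q_k;A_k)+1+\ell\Pr(S=0).\tag{6}$$
Let $J_k(q,a)$ be the largest $r\in\{1,\dots,\ell\}$ with $p(a|q)\ge2^rp(a)>0$, and let it be $0$ if there is none. Write $J_k=J_k(Q_k,A_k)$. Then
$$\log\frac{p(A_k|Q_k)}{p(A_k)}\le J_k+1+\big(-\log p(A_k)-\ell-1\big)_+ .$$
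The last term exceeds $x\ge0$ with probability at most $2^{-x}$. Therefore $I(Q_k;A_k)\le\mathbb EJ_k+3$.

Define $\Omega_k(a,r)=\sum_{q:J_k(q,a)=r}p(q)\Lambda_k(a|q)$. Markov's inequality gives $\|\Omega_k(a,r)\|\le2^{-r}$. Since $\sum_a\Omega_k(a,r)\le\mathbb 1$, it follows that $\sum_a\|\Omega_k(a,r)\psi\|^2\le2^{-r}$.

The matrix $((-1)^S)_{a_1,a_2}$ has norm $2^{1+\ell/2}$. Hence
$$\mathbb E\big[(-1)^S1_{\{J_1=r_1,J_2=r_2\}}\big]=\sum_{a_1,a_2}(-1)^S\big\langle\Omega_1(a_1,r_1)\psi,\Omega_2(a_2,r_2)\psi\big\rangle\le2^{1+(\ell-r_1-r_2)/2}.$$
Put $t=6\log(\ell+1)$ and $\omega=\Pr(J_1+J_2\le\ell+t)$. Summing the last estimate over the pairs with $r_1+r_2>\ell+t$ gives
$$2\Pr(S=0)=1+\mathbb E(-1)^S\le1+\omega+\frac2{\ell+1}.$$
Also $\mathbb E(J_1+J_2)\le2\ell-\omega\ell+t$. Substituting both bounds into (6) yields $\mathsf b_1+\mathsf b_2\le3\ell+t+10$. ∎

### B. Hashing Channel

The channel for Theorem 5 is built on a graph whose small subgraphs are sparse, but whose edges can be sampled with little entanglement.

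**Lemma 7.** Let $m$ be a sufficiently large multiple of 14, and let $\mathcal X=\mathbb F_2^{m^2}$. There is a bipartite graph $\Gamma\subseteq\mathcal X\times\mathcal X$ with the following properties.

1. Every nonempty subgraph with at most $2^{m/14}$ vertices on each side has a vertex of degree less than $42m$.
2. Some local POVMs on a pure state of local dimension $m^{5m}$ produce outcomes $X_1,X_2$, each uniform on $\mathcal X$, with $\Pr((X_1,X_2)\notin\Gamma)\le122/m$.

The proof is in the appendix.

Given $L$, put $m=182L^2$ and let both input alphabets be $\mathcal X$. At every use, the channel draws fresh independent uniform binary $L\times m^2$ matrices $G_1,G_2$. Both receivers observe $Y=(G_1,G_2,Z)$, where
$$Z=\begin{cases}(G_1x_1,G_2x_2)&\text{if }(x_1,x_2)\in\Gamma,\\ \perp&\text{otherwise.}\end{cases}\tag{7}$$

Spoiling the output when a joint test fails goes back to [4], [5], and [10] uses sparsity of such a test to limit classical senders. Here the random matrices also limit entangled senders. An input that remains very random given its measurement setting produces an almost uniform hash, which carries almost no information about that setting.

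## VI. Proof of Theorem 3 (Inner Bound)

For the first inclusion, take a choice from Section III-A. Purify the state, give the purifying system to Alice 1, and set
$$\Lambda_k(u,v,x|v_0)=p(u,v|v_0)\,\Lambda_k(x|v_0,u,v).$$
Given $V_0$, the pair $(U_k,V_k)$ is independent of $E_j$ and of $(U_j,V_j)$. So (3) reduces to (2), where $\mathsf b_k,\mathsf c_k\le\mathsf d_k$ holds automatically.

The second inclusion is the case $\tau=1$. A code of length $n$ for $P^{[\tau]}$ is a code of length $n\tau$ for $P$. It therefore remains to prove $\mathcal R_{\rm B}(P)\subseteq\mathcal C_{\rm ET}(P)$ for every $P$.

We need two tools. The first is privacy amplification. It is the standard consequence of the leftover hash lemma and the min-entropy chain rule [17], together with asymptotic equipartition [18]. We write $\pi$ for a uniform classical state.

**Lemma 8.** Let $\rho_{WE}$ be classical on $W$, and let $r,r'\ge0$ satisfy $r+r'<H(W|E)$. Let $C$ be a function of $W^n$ with at most $\lceil2^{nr'}\rceil$ values. Let $f$ be a uniformly random map from $\mathcal W^n$ to a set of size $\lceil2^{nr}\rceil$. Then, on $\rho_{WE}^{\otimes n}$ and uniformly in $C$,
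$$\mathbb E_f\|\rho_{f(W^n)CE^n}-\pi\otimes\rho_{CE^n}\|_1\to0 .$$

The second tool turns an outcome that is hidden from the other system into a free choice.

**Lemma 9.** Let POVMs $\{\Omega_k(\theta,w)\}$ on a pure state $|\psi\rangle$ have outcomes $(\Theta_k,W_k)$, and put $\eta_k=\|\rho_{\Theta_kE_j}-\pi\otimes\rho_{E_j}\|_1$. There are POVMs $\{\Lambda'_k(w|\theta)\}_w$ with the following property. If $\Theta_1,\Theta_2$ are drawn independently and uniformly and $W_k$ is measured with $\Lambda_k'(\cdot|\Theta_k)$, then the law of $(\Theta_1,W_1,\Theta_2,W_2)$ is within total variation distance $\sqrt{\eta_1}+\sqrt{\eta_2}$ of the original law.

*Proof.* Fix $k$, and let $\theta$ take $N$ values. Put $\Omega_\theta=\sum_w\Omega_k(\theta,w)$. Let $\sigma_\theta$ and $\sigma$ be the reduced operators on $E_j$ of $\sqrt{\Omega_\theta}\,\psi$ and $\psi$.

By Uhlmann's theorem and the Powers–Størmer inequality, some unitary $O_\theta$ on $E_k$ satisfies
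$$\big\|\sqrt{\Omega_\theta}\,\psi-N^{-1/2}O_\theta\psi\big\|^2\le\big\|\sqrt{\sigma_\theta}-\sqrt{\sigma/N}\big\|_2^2\le\|\sigma_\theta-\sigma/N\|_1 .$$
The isometries
$$J_k=\sum_\theta|\theta\rangle\otimes\sqrt{\Omega_\theta},\qquad J_k'=N^{-1/2}\sum_\theta|\theta\rangle\otimes O_\theta$$
therefore satisfy $\|(J_k-J_k')\psi\|\le\sqrt{\eta_k}$. An isometry on the other system preserves this norm, so
$$\|(J_1\otimes J_2-J_1'\otimes J_2')\psi\|\le\sqrt{\eta_1}+\sqrt{\eta_2}.$$

On each side, read $\theta$ and then apply the POVM that (F2) associates with $\{\Omega_k(\theta,w)\}_w$. After $J_1\otimes J_2$, this gives the original law. After $J_1'\otimes J_2'$, it amounts to drawing $\theta$ uniformly, applying $O_\theta$, and measuring, which defines $\Lambda_k'$. The total variation distance between the two laws is at most the distance between the two unit vectors. ∎

#### 1) Code Construction

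Let $(R_1,R_2)$ satisfy (1) with the values (3). We first find $r_1,r_2>0$ such that
$$R_k-r_k<\mathsf a_k,\qquad R_k<\mathsf b_k,\qquad R_k-r_k+r_j<\mathsf c_k,\qquad R_k+r_j<\mathsf d_k .\tag{8}$$
Put $\lambda_k=\max\{0,R_k-\mathsf a_k\}$, $\mu_k=\mathsf d_j-R_j$ and $e_k=R_k-\mathsf c_k$. We need $r_k\in(\lambda_k,\mu_k)$ and $r_1-r_2\in(e_1,-e_2)$. Such numbers exist when
$$\lambda_k<\mu_k,\qquad e_1+e_2<0,\qquad\lambda_j+e_k<\mu_k\qquad(k=1,2).$$
These conditions follow from (1) and $\mathsf b_k,\mathsf c_k\le\mathsf d_k$.

Appending private fair bits to $U_k$ raises $\alpha_k$ and leaves (3) unchanged. We may thus assume $\alpha_k>r_k$. Choose $\gamma>0$ smaller than every slack in (8), and set
$$F_k'=\alpha_k-r_k,\qquad F_k''=\beta_k+r_k-R_k-\gamma .$$
Both numbers are positive. We suppress integer rounding.

Draw $V_0^n$ i.i.d. and let the shared state be $\bigotimes_i\varphi^{V_0[i]}$. Assign to each $u_k^n$ a bin index $N_k'\in[1:2^{nF_k'}]$. Assign to each $(u_k^n,v_k^n)$ a bin index $N_k''\in[1:2^{nF_k''}]$ and a message $M_k\in[1:2^{nR_k}]$. All assignments are independent and uniform.

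In the *reference experiment*, Alice $k$ applies $\bigotimes_i\Lambda_k(\cdot|V_0[i])$. She obtains $W_k=(U_k^n,V_k^n,X_k^n)$, computes $\Theta_k=(N_k',N_k'',M_k)$, and sends $X_k^n$.

#### 2) Encoder $k$

For each value of $V_0^n$ and each assignment, apply Lemma 9 to the reference experiment. In the actual code, the bin indices are drawn uniformly and announced in advance. Given her message, Alice $k$ measures $\Lambda_k'(\cdot|N_k',N_k'',M_k)$ and sends the component $X_k^n$ of the outcome.

#### 3) Decoders

Bob $k$ lists all triples $(u_k^n,v_k^n,u_j^n)$ that are jointly typical with $(V_0^n,Y_k^n)$ and have the bin indices $N_k',N_k'',N_j'$. If exactly one pair $(u_k^n,v_k^n)$ occurs in the list, he outputs the message assigned to it. Otherwise he declares an error.

#### 4) Analysis of Probability of Error

In the reference experiment, the symbols are i.i.d. and independent of the assignments. The true triple is listed with probability tending to one.

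A competing triple belongs to one of four classes. A class has at most $2^{n(H+\epsilon)}$ typical members, and each matches the bin indices with probability $2^{-nF}$. Here $\epsilon$ tends to zero with the typicality parameter, and $H$ and $F$ are as follows.

| $u_k^n$ | $v_k^n$ | $u_j^n$ | $H$ | $F$ |
|---|---|---|---|---|
| right | wrong | right | $H(V_k\mid U_kU_jY_kV_0)$ | $F_k''$ |
| wrong | any | right | $H(U_kV_k\mid U_jY_kV_0)$ | $F_k'+F_k''$ |
| right | wrong | wrong | $H(V_kU_j\mid U_kY_kV_0)$ | $F_k''+F_j'$ |
| wrong | any | wrong | $H(U_kV_kU_j\mid Y_kV_0)$ | $F_k'+F_k''+F_j'$ |

By (8), $F>H$ in every row. The error probability in the reference experiment therefore vanishes for small $\epsilon$.

Next, $F_k'<\alpha_k$ and $F_k'+F_k''+R_k<\alpha_k+\beta_k$. Apply Lemma 8 twice with $E=(E_j,V_0)$: first to $U_k$ with constant $C$, and then to $(U_k,V_k)$ with $C=N_k'$. The triangle inequality gives $\mathbb E\eta_k\to0$, where the average is over $V_0^n$ and the assignments.

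By Lemma 9 and Jensen's inequality, the error probability of the actual code also vanishes on average. Its messages are independent of $V_0^n$, the assignments and the announced bin indices. Fixing good values of these gives a code as in Definition 1. ∎

## VII. Proof of Theorem 4 (Capacity Region)

*Achievability.* In (4), take $V_k=X_k$, where $A_k$ is measured and $B_k$ is private and uniform. Then
$$H(V_k|E_j)=H(A_k|E_j)+\log|\mathcal B_k|,$$
$$H(V_k|Y_k)\le H(B_k|S_kZ_k)=\log|\mathcal B_k|-\mathbb E\kappa_k(S_k).$$
So the rectangle (5) lies in $\mathcal R_{\rm B}(P)$ if both of its sides are positive. If a side is zero, use $V_0$ to mix in independent uniform inputs with a vanishing weight.

*Converse.* Consider a sequence of codes with vanishing error. We may take their states $|\psi\rangle$ to be pure. The variables $S_k^n,T_k^n$ are generated from $(A_k^n,X_j^n)$, so Fano's inequality gives
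$$nR_k-o(n)\le I(M_k;A_k^nX_j^n)+I(M_k;Z_k^n|A_k^nX_j^n).$$
The second term is at most
$$\sum_i\big[H(Z_k[i]\mid S_k[i])-H(Z_k[i]\mid B_k[i]S_k[i])\big]\le\sum_i\mathbb E\kappa_k(S_k[i]).$$
For the first term, $X_j^n$ results from a measurement of $E_j$, and $E_j$ is independent of $M_k$. Therefore
$$I(M_k;A_k^nX_j^n)\le I(M_k;A_k^n|E_j)\le H(A_k^n|E_j)=\sum_iH(A_k[i]\mid A_k^{i-1}E_j).\tag{9}$$

We now construct one single-letter experiment that bounds (9) for both users. Let $\Omega_k(a^i)$ be Alice $k$'s POVM element for the event $A_k^i=a^i$, averaged over her message.

Let $V_0$ consist of a uniform time $i$ and a pair of prefixes $(a_1^{i-1},a_2^{i-1})$ drawn from their law under the code. Let $\varphi^{v_0}$ be the normalization of
$$\Big(\sqrt{\Omega_1(a_1^{i-1})}\otimes\sqrt{\Omega_2(a_2^{i-1})}\Big)|\psi\rangle .$$
Let $\Lambda_k(\cdot|v_0)$ be the POVM that (F2) associates with $\{\Omega_k(a_k^{i-1}a)\}_a$. The outcomes $(A_1,A_2)$ then have the time-averaged law of $(A_1[i],A_2[i])$.

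For fixed $i$, the state of $(V_0,A_k,E_j)$ in this experiment is obtained from the code's state of $(A_k^i,E_j)$ by acting on $E_j$ alone. The operation is the instrument with Kraus operators $\sqrt{\Omega_j(a_j^{i-1})}$. By data processing, (9) is at most $nH(A_k|E_jV_0)$. Hence
$$R_k-o(1)\le H(A_k|E_jV_0)+\mathbb E\kappa_k(S_k),\qquad k=1,2 .$$

Finally, absorb $V_0$ into the state $\sum_{v_0}\sqrt{p(v_0)}\,|v_0\rangle|v_0\rangle|\varphi^{v_0}\rangle$. Each sender holds one copy of $v_0$ and uses it to select her POVM. The new value of $H(A_k|E_j)$ equals the old value of $H(A_k|E_jV_0)$, which gives (5). ∎

## VIII. Proof of Theorem 5 (Factor Two)

We use the channel (7).

### A. Achievable Rates

For fixed $x_j$ and fixed matrices, $Z$ takes at most $2^L+1$ values. Thus $C_k\le L+1$, and Lemma 2 gives the outer bound.

For the inner bound, take $\tau=m^2/L$, the measurements of Lemma 7, and $V_k=X_k$. By (F1),
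$$H(X_k|E_j)\ge m^2-5m\log m.$$
Stacking the $\tau$ matrices of user $k$ gives a uniform $m^2\times m^2$ binary matrix. Its kernel has expected size at most 2, and hence expected dimension at most 1.

Unless the output is erased, $Y^\tau$ determines $X_k$ up to this kernel. Therefore $H(X_k|Y^\tau)\le122m+1$. By (4), both users attain
$$L\Big(1-\frac{5\log m+123}{m}\Big).$$
Since $m=182L^2$, this exceeds $L-1$ for large $L$.

### B. Bound on the Han–Kobayashi Region

Fix $n\le L$ and a choice from Section III-A for $P^{\otimes n}$. Since $V_1$ and $V_2$ are independent given $(V_0,U_1,U_2)$,
$$\mathsf a_1+\mathsf d_2\le I(Q_1Q_2;Y^n|V_0).$$
Fix $V_0$. Write $Q=(Q_1,Q_2)$, and let $G$ collect all $2n$ matrices. Put $K=2^{3nL}$ and $d=42m$. We show that
$$I(Q;Y^n)=I(Q;Z^n|G)\le n\big(L+2\log(d+2)\big)+3.\tag{10}$$
Since $d+2\le2^{13}L^2$, this proves part 2.

*Step 1: Reducing the number of settings.* Draw $2K$ independent samples of each $Q_k$, and let Alice $k$ choose uniformly among her samples. On average, $H(Z^n|QG)$ is unchanged.

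For fixed $G$, let $p$ and $\hat p$ be the old and new laws of $Z^n$. They have at most $K$ atoms, and $\mathbb E\hat p=p$. Expand $\hat p(z)^2$ over two pairs of sample indices. The pairs share an index in at most a fraction $1/K$ of the terms, so
$$\mathbb E\,\hat p(z)^2\le p(z)^2+p(z)/K.$$
Consequently,
$$H(p)-\mathbb EH(\hat p)=\mathbb ED(\hat p\|p)\le\log\sum_z\frac{\mathbb E\,\hat p(z)^2}{p(z)}\le1 .$$
At a loss of one bit, we may thus assume that each $Q_k$ takes at most $2K$ values.

*Step 2: Removing unlikely inputs.* Call $x$ *light* for $(k,i,q)$ if $\Pr(X_k[i]=x|Q_k=q)<K^{-3}$, and *heavy* otherwise. By (F3), this probability does not depend on the other setting.

Whenever $X_k[i]$ is light, replace its hash by an independent uniform string $\Xi_k[i]\in\mathbb F_2^L$. Let $\tilde Z^n$ be the resulting output.

Fix $Q$, and consider the record consisting of the $n$ edge indicators and the $2n$ hashes. It takes at most $K$ values and determines the output. We carry out the replacements one position $(k,i)$ at a time.

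Fix all matrices except $G_k[i]$, and let $C$ be the rest of the current record. Put $\mu_c(x)=\Pr(X_k[i]=x,C=c)$ for light $x$, and $\mu_c(x)=0$ otherwise. Write $|\mu_c|$ for the total mass.

Distinct inputs collide under $G_k[i]$ with probability $2^{-L}$. As in the leftover hash lemma [19], the expected $\ell_1$ distance between the image of $\mu_c$ and the uniform measure of the same mass is at most
$$\Big(2^L\sum_x\mu_c(x)^2\Big)^{1/2}\le\big(2^LK^{-3}|\mu_c|\big)^{1/2}.$$
There are at most $K2^{-L}$ values of $c$. By Cauchy–Schwarz, these distances sum to at most $1/K$.

After all $2n$ replacements, we can therefore couple $Z^n$ and $\tilde Z^n$, given $(Q,G)$, so that $\Pr(Z^n\ne\tilde Z^n)\le n/K$. Fano's inequality gives
$$I(Q;Z^n|G)\le I(Q;\tilde Z^n|G)+1+\tfrac nK\log K\le I(Q;\tilde Z^n|G)+2 .$$

*Step 3: Using sparsity.* At each time $i$, the number of inputs of user $k$ that are heavy for some setting is at most
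$$2K^4\le2^{13nL}\le2^{m/14}.$$
Consider the subgraph of $\Gamma$ induced by these inputs. By Lemma 7, we can repeatedly delete a vertex of degree less than $d$ and direct its remaining edges away from it. All out-degrees are then at most $d-1$.

Suppose $(X_1[i],X_2[i])\in\Gamma$. Call $X_k[i]$ *cheap* if it is light, or if both inputs are heavy and their edge points to $X_k[i]$. At least one of the two inputs is cheap. Let $\mathscr D_k[i]$ be the event that the inputs form an edge and $X_k[i]$ is not cheap. Then $\mathscr D_1[i]$ and $\mathscr D_2[i]$ are disjoint.

Put $W_j=(G,\Xi,Q_j,X_j^n)$, where $\Xi$ collects all replacement strings. By (F3), $W_j$ is independent of $Q_k$. The chain rule gives
$$I(Q;\tilde Z^n|G)\le\sum_kI(Q_k;\tilde Z^n|W_j)\le\sum_k\sum_iH(\tilde Z[i]\mid W_j).$$
Given $W_j$, describe $\tilde Z[i]$ by a label with at most $d+2$ values. The label records which of the following occurs:

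- the inputs do not form an edge;
- they form an edge and $X_k[i]$ is light;
- both inputs are heavy and $X_k[i]$ is a specified out-neighbor of $X_j[i]$;
- the event $\mathscr D_k[i]$.

In the first three cases, the label and $W_j$ determine $\tilde Z[i]$. In the last case, $L$ further bits suffice. Thus
$$H(\tilde Z[i]\mid W_j)\le\log(d+2)+L\Pr(\mathscr D_k[i]).$$
Sum over $k$ and $i$, use disjointness, and restore the three bits from Steps 1 and 2. This proves (10). ∎

## IX. Conclusion and Discussion

Binning measurement outcomes gives a single-letter region with the same seven inequalities as the Han–Kobayashi region. It contains the region of [7], can exceed it by an unbounded amount, and equals the capacity region of every switched-link channel.

The examples also settle the strong-interference difficulty noted in [7]. No converse matching the Han–Kobayashi region can hold for all channels with strong, or even very strong, interference. In the worst case that region gives only half of the sum capacity.

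Several questions remain. The factor two was obtained with held inputs and a non-explicit graph. For the single-letter region $\mathcal R_{\rm B}$, we have shown only that the supremum of the ratio lies between $(2+\sqrt2)/3$ and $2$. We have no bounds on the auxiliary alphabets or the dimensions, and the capacity region of the general IC with entangled transmitters is not determined here.

## Appendix: Proof of Lemma 7

Put $N=2^{m^2}$, $D=m^5$, $\Delta=D^m$ and $d=42m$. For each $k$, $x\in\mathcal X$ and $i\in[1:m]$, draw $u_k(x,i)\in\{\pm1\}^D$ independently and uniformly. Define
$$\xi_i(x_1,x_2)=\frac{\langle u_1(x_1,i),u_2(x_2,i)\rangle}{\sqrt D},\qquad\Gamma=\Big\{(x_1,x_2):\sum_{i=1}^m\xi_i(x_1,x_2)^2\ge2m\Big\}.$$

*Sparsity.* By Hoeffding's inequality,
$$|\langle u_1(x,i),u_1(x',i)\rangle|\le\frac{D}{10d}\qquad\text{for all }x\ne x'\text{ and all }i,$$
except with probability $2mN^2e^{-D/(200d^2)}=o(1)$. Fix such vectors on side 1. For each $i$, the normalized Gram matrix of any $d$ of them has norm at most $1.1$.

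Fix $d$ vertices on side 1, one vertex on side 2, and an index $i$. Let $\xi\in\mathbb R^d$ collect the $d$ corresponding values of $\xi_i$. The bound $\cosh t\le e^{t^2/2}$ gives $\mathbb Ee^{\langle\lambda,\xi\rangle}\le e^{0.55\|\lambda\|^2}$. With a standard Gaussian vector $g$,
$$\mathbb Ee^{\|\xi\|^2/4}=\mathbb Ee^{\langle g,\xi\rangle/\sqrt2}\le\mathbb Ee^{0.275\|g\|^2}=0.45^{-d/2}.$$
The $m$ indices are independent. By Markov's inequality, all $d$ edges are present with probability at most $(0.45e)^{-md/2}\le2^{-md/7}$.

A given vertex on side 2 therefore has at least $d$ neighbors in a given set of size at most $2^{m/14}$ with probability at most $2^{-md/14}=N^{-3}$. These events are independent for distinct vertices on side 2.

There are at most $N^{2t}$ pairs of nonempty vertex sets with $t$ vertices on side 2 and at most $t$ on side 1. The probability that some such pair with $t\le2^{m/14}$ spans a subgraph of minimum degree at least $d$ is at most $\sum_{t\ge1}N^{-t}=o(1)$. The same argument applies with the sides exchanged. So property 1 holds with probability $1-o(1)$.

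*Measurements.* Define the real unit vectors $|w_k(x)\rangle=\bigotimes_i\big(u_k(x,i)/\sqrt D\big)$, and put
$$\Sigma_k=\frac\Delta N\sum_x|w_k(x)\rangle\langle w_k(x)| .$$
Then $\mathbb E\Sigma_k=\mathbb 1$ and $\mathbb E\|\Sigma_k-\mathbb 1\|_2^2\le\Delta^2/N$. Since $m^2\Delta^2/N\to0$, both norms $\|\Sigma_k\|$ are at most $1+1/m$ with probability $1-o(1)$. In that case, with $\omega=m/(m+1)$,
$$\Lambda_k(x)=\omega\frac\Delta N|w_k(x)\rangle\langle w_k(x)|+\frac{\mathbb 1-\omega\Sigma_k}N$$
is a POVM.

Apply these POVMs to the standard maximally entangled state of local dimension $\Delta$. Each outcome is uniform, because all elements have the same trace. On each side, the second summands have total probability $1-\omega\le1/m$. The two first summands contribute $\omega^2N^{-2}\prod_i\xi_i^2$ to the probability of $(x_1,x_2)$. Hence
$$\Pr((X_1,X_2)\notin\Gamma)\le\frac2m+\frac1{N^2}\sum_{(x_1,x_2)\notin\Gamma}\prod_i\xi_i(x_1,x_2)^2 .$$

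Since $\mathbb E\xi_i^2=1$, the product $\prod_i\xi_i^2$ is a probability density. The expectation of the last term is the probability that $\sum_i\xi_i^2<2m$ under the law reweighted by this density.

Under that law, the $\xi_i^2$ are independent. Their mean is $\mathbb E\xi_i^4=3-2/D\ge5/2$, and their variance is at most $\mathbb E\xi_i^6\le15$. Chebyshev's inequality bounds the expectation by $60/m$.

The last term is therefore at most $120/m$ with probability at least $1/2$. For large $m$, some choice of the vectors has both properties. ∎

## References

[1] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[2] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[3] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," *Proc. IEEE ISIT*, 2015.

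[4] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, vol. 95, 052329, 2017.

[5] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Communications*, vol. 11, 1497, 2020.

[6] U. Pereg, C. Deppe, and H. Boche, "The multiple-access channel with entangled transmitters," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[7] J. Hawellek, A. Mohan, H. Aghaee, and C. Deppe, "The interference channel with entangled transmitters," arXiv:2411.10067, 2024; *Proc. IEEE ISIT*, 2025.

[8] S.-H. Nam, H.-Y. Park, J. Yun, A. Rai, S.-H. Lee, and J. Bae, "Enhancing sum capacity via quantum and no-signaling cooperation between transmitters," arXiv:2509.08219, 2025.

[9] Y. Yao and S. A. Jafar, "Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance," arXiv:2606.05412, 2026.

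[10] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.

[11] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] J. M. Renes and R. Renner, "Noisy channel coding via privacy amplification and information reconciliation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, 2004.

[14] T. A. Atif, M. Heidari, and S. S. Pradhan, "Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[15] R. Jain, A. Pereszlényi, and P. Yao, "A parallel repetition theorem for entangled two-player one-round games under product distributions," *Proc. IEEE CCC*, 2014.

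[16] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[17] R. Renner, *Security of Quantum Key Distribution*, Ph.D. thesis, ETH Zürich, 2005.

[18] M. Tomamichel, R. Colbeck, and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[19] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," *Proc. ACM STOC*, 1989.
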